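# When to Reserve Data Rewards for Subscribers: A Sharp Revenue Bound and Finite-Capacity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile operator that pays users in data for watching ads can reward only its subscribers (SAR) or all users (SUR). In the second case it can also sell the two groups' ad slots separately (SURD). Yu, Wei, and Berry showed that SAR earns the most when utility is logarithmic, user types are uniform, and network capacity tends to infinity. We strengthen this theorem in several directions. For a class of utilities that includes the logarithmic and generalized $\alpha$-fair functions, and for every continuous positive type density, we bound the large-capacity revenue gap from below with a best possible constant. Among utilities $u$ with concave $1/u'$ and convergent relative risk aversion, we determine exactly when SAR wins at large capacity for all data plans and ad markets. For logarithmic utility, we give an explicit capacity beyond which SAR wins whenever our bound is positive. Finally, in the setting of the original theorem, we find the exact condition for SAR to be optimal at every capacity. In that setting we also prove the numerically observed single-threshold rule for sufficiently valuable ads, and we show that the rule is false in general: the better scheme can change at least three times as capacity grows.

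## I. Introduction

Data rewards let a mobile operator turn spare capacity into advertising revenue. A user watches an ad and receives some data, and the advertiser pays the operator. The operator must decide who may take part. Restricting rewards to subscribers makes the data plan more attractive. Opening them to everyone enlarges the audience, but some users then drop the plan.

Yu, Wei, and Berry [1] modeled this choice as a Stackelberg game. They compared *Subscription-Aware Rewarding* (SAR), *Subscription-Unaware Rewarding* (SUR), and SUR with differentiated ad slots (SURD). Their comparison theorem [1, Theorem 5] states that the optimal revenues satisfy
$$\Pi^{\rm SAR}>\Pi^{\rm SURD}\ge\Pi^{\rm SUR}$$
when the utility is $\ln(1+z)$, types are uniform, and the capacity $C$ tends to infinity. Other utilities, other distributions, and finite capacities were compared numerically. The experiments suggested that, under logarithmic utility, SUR is better for small $C$ and SAR is better otherwise [1, Observation 1]. We relax all three hypotheses of the theorem and examine this threshold rule analytically.

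### A. Our Contributions

**I. Large capacity (Theorems 1 and 2).** *One constant $\Delta\ge0$ measures the most that SURD can gain by splitting the audience.* Suppose that $-zu''(z)/u'(z)\to\alpha\in(0,1]$ and that $(u')^{-1/\alpha}$ is concave. For every continuous positive density, SAR's advantage is at least the fees of its additional subscribers minus an explicit multiple of $\Delta$. No smaller constant works. When $1/u'$ is concave and the limit $\alpha$ exists, SAR wins for all plans and ad markets if and only if $\alpha=1$ and $\Delta=0$. For $\alpha=1$, every nondecreasing log-concave density has $\Delta=0$.

**II. An explicit capacity (Theorem 3).** *Under logarithmic utility, the limit $C\to\infty$ can be replaced by a closed-form threshold.* This holds for any admissible density for which the bound of Theorem 1 is positive.

**III. All capacities (Theorem 4).** *Under the hypotheses of [1, Theorem 5] on the users, the threshold rule depends on the value of ads.* SAR is optimal at every capacity exactly when one explicit inequality holds. When the value of ads is scaled up sufficiently, there is a single switch from SUR to SAR, and we find the asymptotics of the logarithm of the switching capacity. In some intermediate markets there are at least three switches.

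### B. Related Work

*1) Data rewards.* The model, the followers' equilibrium strategies, and the optimal ad price come from [1] and its conference version [2]. Xiong *et al.* [3] designed data rewards through multi-dimensional contracts. We know of no earlier strengthening of [1, Theorem 5].

*2) Fee-based and ad-based services.* Ichihashi, Jeon, and Kim [4] and Paramahamsa [5] studied optimal screening by platforms that collect both user payments and ad revenue. They optimize menus of contracts. We compare eligibility rules for a given plan, under a capacity constraint and advertising wear-out.

*3) Moment inequalities.* Lemma 3 is a classical property of star-shaped transformations, going back to Marshall, Olkin, and Proschan [6]. The constant $\Delta$ involves the residual coefficient of variation, which has been studied in reliability theory [7].

## II. Model

We use the model of [1], writing $T$ for its $\theta_{\max}$.

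### A. Network Operator

The operator sells a *plan* with fee $F>0$ and data allowance $Q>0$. It chooses the data reward $\omega\ge0$ per ad and the price $P>0$ per ad slot. Total data demand may not exceed $C$, which is at least the demand at $\omega=0$.

### B. Users

There is a mass $N$ of users. Their types $\theta\in[0,T]$ have a continuous positive density $g$ and distribution function $G$. A user who makes subscription decision $r\in\{0,1\}$ and watches $n\ge0$ ads receives
$$\theta u(Qr+\omega n)-Fr-\Phi n,$$
where $\Phi>0$. The utility $u$ is continuous, with $u(0)=0$, $u'>0$ and $u''<0$ on $(0,\infty)$, and $u'(\infty)=0$. Under SAR, $n>0$ requires $r=1$.

We call $e=\Phi n$ the user's *effort*, and we define
$$s=\frac\omega\Phi,\qquad \theta_0=\frac F{u(Q)},\qquad d(t)=\arg\max_{z\ge0}\{tu(z)-z\}.$$

### C. Advertisers

There are $K$ identical advertisers. A pool of ad slots is described by the effort profile $e(\theta)$ of the users who generate it, with $e=0$ for all other users. Its *volume* and *effective reach* are
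$$M(e)=\mathbb E e,\qquad W(e)=\frac{(\mathbb Ee)^2}{\mathbb Ee^2},\qquad W(0)=0.$$
The reach is unchanged by scaling $e$, and $W(e)\le\Pr(e>0)$. By [1, Eq. (3)], an advertiser who buys $j$ slots from a nonempty pool receives
$$(B-P)j-\frac{Aj^2}{NW(e)}.$$
Here $B>0$ measures ad effectiveness and $A>0$ measures wear-out. An *ad market* is a choice of $(A,B)$, and we put
$$b=\frac B\Phi,\qquad a=\frac{2A}{K\Phi^2},\qquad \Gamma=\frac{b^2}{4a}=\frac{KB^2}{8A},\qquad \varphi(x)=bx-ax^2.$$
SAR and SUR use one pool. SURD uses separately priced pools for subscribers and non-subscribers.

### D. Two-Stage Stackelberg Game

The operator moves first, and users and advertisers respond. Let $\Pi^{\rm SAR}(C)$, $\Pi^{\rm SUR}(C)$, and $\Pi^{\rm SURD}(C)$ be the suprema of fee revenue plus ad revenue. They are nondecreasing in $C$, and $\Pi(\infty)$ denotes the limit. We always have $\Pi^{\rm SURD}\ge\Pi^{\rm SUR}$, by [1, Theorem 4] or by Lemma 2 below.

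The analysis in [1] assumes
$$T>\frac{u'(0)F}{u'(Q)u(Q)}.\tag{1}$$
We impose (1) only where we say so.

## III. Equilibrium Under a Given Reward

The first two lemmas put results of [1] into a form that does not need (1). All proofs are in the appendices.

### A. Users' Decisions

**Lemma 1.** *Let $s>0$ and $\theta_1=1/(su'(Q))$. The thresholds below may exceed $T$.*

*(i) Under SAR, the subscribers are the types above a threshold $\tau$, and*
$$e_{\rm A}=s^{-1}(d(s\theta)-Q)_+\mathbf 1_{\{\theta\ge\tau\}}.$$
*If $\theta_1\ge\theta_0$, then $\tau=\theta_0$. Otherwise $\theta_1<\tau<\theta_0$. If $u$ is unbounded, then $\tau\to0$ as $s\to\infty$.*

*(ii) Under SUR or SURD with $s<Q/F$, the subscribers are the types above the unique $\theta_4\in[\theta_0,\theta_1)$ satisfying*
$$\int_0^{\theta_4}\big[u(Q)-u(d(s\xi))\big]\,d\xi=F.\tag{2}$$
*The subscribers' and non-subscribers' efforts are*
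$$e_{\rm I}=s^{-1}(d(s\theta)-Q)_+,\qquad e_{\rm II}=s^{-1}d(s\theta)\mathbf 1_{\{\theta<\theta_4\}}.$$

*(iii) Under SUR or SURD with $s\ge Q/F$, nobody subscribes (ties are broken as in [1]), and the effort is $d(s\theta)/s$.*

### B. Operator's Ad Revenue

For $M\in[0,\infty]$ and $W>0$, define
$$H(M,W)=\max_{0\le m\le M}\Big\{bm-\frac{am^2}W\Big\},\qquad H(M,0)=0.$$

**Lemma 2.** *The optimal ad revenue from a pool $e$ is*
$$NH(M(e),W(e))=N\max_{0\le\lambda\le1}\mathbb E\varphi(\lambda e).$$
*The function $H$ is continuous, nondecreasing, homogeneous of degree one, and superadditive. It satisfies $H\le\min\{bM,\Gamma W\}$, and $H=\Gamma W$ when $M\ge bW/(2a)$. For $\eta\ge0$,*
$$H(M,W+\eta)\le H(M,W)+\Gamma\eta.$$

The next lemma says that tilting a profile toward its heavy viewers reduces its reach.

**Lemma 3.** *Let $Y,\rho\ge0$ be bounded functions of $\theta$, both nondecreasing on $\{Y>0\}$. Then $W(\rho Y)\le W(Y)$.*

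## IV. Comparison Between Rewarding Schemes: Large Capacity

In this section we assume that the following limit exists:
$$\alpha=\lim_{z\to\infty}\frac{-zu''(z)}{u'(z)}\in[0,\infty].\tag{3}$$
It equals $1$ for logarithmic utility and $\infty$ for exponential utility. It equals the parameter $\alpha$ for generalized $\alpha$-fair utility, where $u'(z)=(z+\mu)^{-\alpha}$ with $0<\alpha<1$ and $\mu\ge0$.

### A. A Sharp Bound on the Revenue Gap

For $0<\alpha\le1$, put $\beta=1/\alpha$ and $V=\theta^\beta$. Define the *splitting gain*
$$\Delta=\max_{0\le y\le x\le T}\Big\{W\big(V\mathbf 1_{\{\theta<y\}}\big)+W\big((V-x^\beta)_+\big)\Big\}-W(V).\tag{4}$$
It depends only on $\alpha$ and $g$. Taking $x=y=T$ shows that $\Delta\ge0$.

**Theorem 1.** *Suppose that $0<\alpha\le1$ and that $(u')^{-1/\alpha}$ is concave. Then $c=\lim_{z\to\infty}zu'(z)$ exists in $(0,\infty]$, and for every plan and ad market,*
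$$\Pi^{\rm SAR}(\infty)=N\big[F+H(c\,\mathbb E\theta,W(V))\big],\tag{5}$$
$$\Pi^{\rm SAR}(\infty)-\Pi^{\rm SURD}(\infty)\ \ge\ N\Big[F\,G(\theta_0)-\frac{KB^2}{8A}\,\Delta\Big].\tag{6}$$
*For each such $u$ and each $g$, replacing $\Delta$ by a smaller number makes (6) false for some plan and ad market.*

The logarithmic and generalized $\alpha$-fair utilities satisfy the hypothesis, because $(u')^{-1/\alpha}$ is affine for them. The first term in (6) is the fee revenue from users who subscribe only to qualify for rewards. The second bounds what SURD gains from having two groups of viewers.

### B. When SAR Wins in Every Market

**Proposition 1.**

*(i) If $\alpha=1$ and $g$ is nondecreasing and log-concave, then $\Delta=0$.*

*(ii) If $\alpha=1$ and $3\,\mathbb E\theta^2<2T\,\mathbb E\theta$, then $\Delta>0$.*

*(iii) If $0<\alpha<1$, then $\Delta>0$ for every $g$. For $g$ as in (i), $\Delta\le W(\theta)-W(V)$.*

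**Theorem 2.** *Assume (3).*

*(i) If $\alpha=1$, $\Delta=0$, and $1/u'$ is concave, then for every plan and ad market,*
$$\Pi^{\rm SAR}(\infty)\ge\Pi^{\rm SURD}(\infty)+NF\,G(\theta_0).$$

*(ii) If $\alpha\ne1$, or if $\alpha=1$ and $\Delta>0$, then $\Pi^{\rm SURD}(\infty)>\Pi^{\rm SAR}(\infty)$ for some ad market and some plan with $\theta_0<T$.*

Part (i) contains [1, Theorem 5] and adds an explicit margin. It also covers, for example, every positive combination $\sum_i c_i\ln(1+z/\mu_i)$ with every nondecreasing log-concave density.

Part (ii) applies to logarithmic utility with a normal distribution truncated symmetrically about its mean. Indeed, that distribution has mean $T/2$ and variance below $T^2/12$, so Proposition 1(ii) applies.

The plans constructed for part (ii) and for the sharpness of (6) need not satisfy (1). For generalized $\alpha$-fair utility with $\mu>0$, Appendix D shows that part (ii) holds even under (1).

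**Example 1.** The bound (6) is also useful when $\Delta>0$. The experiment in [1, Fig. 5(b)] has uniform types, $\alpha=\mu=Q=0.8$, $F=30$, $T=155$, $K=23$, $A=0.6$, and $B=5$. Proposition 1(iii) gives $\Delta\le\frac34-\frac{56}{81}$, so $\Gamma\Delta<7.03$. Since $FG(\theta_0)>8.16$, SAR wins at large capacity by more than $1.1N$.

## V. Comparison Between Rewarding Schemes: Finite Capacity

In this section $u(z)=\ln(1+z)$. We put $k=1+Q$, so that $\theta_0=F/\ln k$, and
$$\lambda_\infty=\min\Big\{1,\frac{b\,\mathbb E\theta}{2a\,\mathbb E\theta^2}\Big\}.$$
This is the limiting fraction of slots that SAR sells.

### A. General User Types

**Theorem 3.** *Let $u(z)=\ln(1+z)$, and suppose that $\delta:=FG(\theta_0)-\Gamma\Delta>0$. Put $\bar g=\max g$ and*
$$X=\frac{\bar gF^2}\delta+\sqrt{\frac{b\lambda_\infty F(\bar gF+k)}{2\delta}}.$$
*Then $\Pi^{\rm SAR}(C)>\Pi^{\rm SURD}(\infty)$ whenever $C\ge N\,\mathbb E[\theta]\,Xe^{X+1}/F$.*

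For nondecreasing log-concave densities, $\delta>0$ holds automatically.

### B. Uniformly Distributed User Types

Now let types be uniform and assume (1), which reads $T>k\theta_0$. Define
$$L_0=T-k\theta_0,\qquad C_0=\frac NT\Big[Q(T-\theta_0)+\frac{L_0^2}{2\theta_0}\Big],$$
$$\kappa=\frac{\varphi(\min\{L_0,3b/(4a)\})}{L_0}\cdot\frac{2k\theta_0^2}{T+k\theta_0},\qquad \chi=b+\kappa\Big(\frac QF-\frac1{\theta_0}\Big).$$
The number $\kappa$ is SAR's marginal revenue from capacity at $C_0$.

**Theorem 4.** *Let $u(z)=\ln(1+z)$, $\theta\sim\mathcal U[0,T]$, and $T>k\theta_0$. The three schemes earn the same revenue for $C\le C_0$. Moreover:*

*(i) $\Pi^{\rm SAR}(C)\ge\Pi^{\rm SURD}(C)$ for all $C$ if and only if $\chi\le1$. In that case the inequality is strict for every $C>C_0$.*

*(ii) Fix $N,F,Q,T$ and the ratio $a/b$. For all sufficiently large $b$, there is $C^*>C_0$ such that $\Pi^{\rm SUR}>\Pi^{\rm SAR}$ on $(C_0,C^*)$ and $\Pi^{\rm SAR}>\Pi^{\rm SURD}$ on $(C^*,\infty)$. As $b\to\infty$,*
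$$\ln C^*\sim\sqrt{\frac{b\lambda_\infty F}{2T}}.$$

*(iii) Fix $F$, $Q$, and $b$ in the nonempty interval*
$$1<b<\frac{2k}Q-\frac2{\ln k}.$$
*For all sufficiently large $T$, and then all sufficiently small $a>0$, there are capacities $C^{(1)}<C^{(2)}<C^{(3)}<C^{(4)}$ such that $\Pi^{\rm SUR}>\Pi^{\rm SAR}$ at $C^{(1)}$ and $C^{(3)}$, while $\Pi^{\rm SAR}>\Pi^{\rm SURD}$ at $C^{(2)}$ and $C^{(4)}$.*

Part (ii) proves the threshold rule of [1, Observation 1] for valuable ads. It also shows that the growth $\exp(\Theta(\sqrt b))$ of the capacity in Theorem 3 cannot be avoided. Part (iii) shows that the rule fails in general, even under (1).

## VI. Conclusion

For the utilities in Theorem 1, the large-capacity comparison is controlled by the additional fees under SAR and the splitting gain under SURD. At finite capacity, a single threshold need not describe the operator's choice, even for logarithmic utility and uniform types.

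Three questions remain open. Theorem 2 does not cover $\alpha=1$ and $\Delta=0$ when $1/u'$ is not concave. For $\alpha\le1$, our large-capacity counterexamples use slot differentiation, so the corresponding condition for SUR may differ. Finally, we have not determined the largest possible number of switches.

## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Before paying the fee, a subscriber obtains
$$J(\theta)=\max_{z\ge Q}\{\theta u(z)-(z-Q)/s\},$$
with maximizer $\max\{Q,d(s\theta)\}$. The function $J$ is continuous and strictly increasing. It equals $\theta u(Q)$ for $\theta\le\theta_1$ and is larger for $\theta>\theta_1$. If $u$ is unbounded, then $J(\theta)\to\infty$ as $s\to\infty$ for each $\theta>0$. This proves (i), with $J(\tau)=F$.

Under SUR, the outside option is $\max_{z\ge0}\{\theta u(z)-z/s\}$. By the envelope theorem, the gain from the plan before the fee is
$$\int_0^\theta\big(u(Q)-u(d(s\xi))\big)_+\,d\xi\le\theta u(Q).$$
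This gain increases strictly up to $\theta_1$. From there on it equals $Q/s$, since the user consumes the same amount with or without the plan. Comparing it with $F$ proves (ii) and (iii). ∎

*Proof of Lemma 2.* Each advertiser buys $NW(B-P)_+/(2A)$ slots. Write the total number sold as $Nm/\Phi$. The supply constraint is $m\le M$, and the revenue is $N(bm-am^2/W)$. The maximizer $m=\min\{M,bW/(2a)\}$ corresponds to a price $P\ge B/2$. Substituting $m=\lambda M$ gives the second formula.

Superadditivity follows from
$$\frac{(m_1+m_2)^2}{W_1+W_2}\le\frac{m_1^2}{W_1}+\frac{m_2^2}{W_2}.$$
The other properties, except the last, follow directly from the definition and the maximizer. For the last, monotonicity and homogeneity give
$$H(M,W)\ge\frac W{W+\eta}H(M,W+\eta)\ge H(M,W+\eta)-\Gamma\eta.\qquad∎$$

*Proof of Lemma 3.* We may assume $\mathbb E[\rho Y]>0$. Let $\nu$ have density $Yg/\mathbb EY$. By Chebyshev's association inequality and Jensen's inequality,
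$$\mathbb E[\rho^2Y^2]=\mathbb EY\cdot\mathbb E_\nu[\rho^2Y]\ge\mathbb EY\cdot\mathbb E_\nu[\rho^2]\,\mathbb E_\nu Y\ge(\mathbb E_\nu\rho)^2\,\mathbb EY^2.$$
Since $\mathbb E[\rho Y]=\mathbb EY\cdot\mathbb E_\nu\rho$, the claim follows. ∎

## Appendix B. Proof of Theorem 1

We first show how an advantage in reach becomes an advantage in revenue.

**Lemma 4.** *Fix a plan and a real number $\eta$. Let $\bar W$ be the supremum of $W(e_{\rm A})$ over all rewards. Suppose that some reward gives two nonempty SURD pools with $W(e_{\rm I})+W(e_{\rm II})>\bar W+\eta$. Then $\Pi^{\rm SURD}(\infty)-\Pi^{\rm SAR}(\infty)>N\Gamma\eta$ in some ad market.*

*Proof.* Choose $b/(2a)\le\min\{M(e_{\rm I}),M(e_{\rm II})\}$. By Lemma 2, SURD earns at least $N\Gamma[W(e_{\rm I})+W(e_{\rm II})]$, and SAR earns at most $N(F+\Gamma\bar W)$. Multiplying $a$ and $b$ by a common factor makes $\Gamma$ as large as needed. ∎

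**Step 1: The limiting profile.** For large $t$, put $z=d(t)$. Differentiating $tu'(d(t))=1$ gives
$$\frac{td'(t)}{d(t)}=\frac{-u'(z)}{zu''(z)}\longrightarrow\beta.\tag{7}$$
The mean value theorem, applied to $x\mapsto\ln d(e^x)$, then gives
$$d(s\theta)/d(s)\longrightarrow\theta^\beta\qquad(s\to\infty).\tag{8}$$
These ratios are at most $d(sT)/d(s)$, so bounded convergence applies. This step does not use the concavity hypothesis.

**Step 2: Revenue under SAR.** Invert the increasing concave function $(u')^{-\beta}$, and extend the inverse by zero down to the origin. This gives a convex nondecreasing $f$ with $f(0)=0$ and $d(t)=f(t^\beta)$.

Consequently $d(t)/t^\beta$ and $d(t)/t$ are nondecreasing. Since $d(t)/t=zu'(z)$ when $z=d(t)>0$, the limit $c$ exists and is positive. It is infinite if $\beta>1$. In particular, $u$ is unbounded. Under every scheme, a user's effort is at most $d(s\theta)/s$, so the total volume is at most $c\,\mathbb E\theta$.

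The ratio $e_{\rm A}/V$ is nondecreasing, so Lemma 3 gives $W(e_{\rm A})\le W(V)$. Hence the right side of (5) is an upper bound on SAR's revenue.

As $s\to\infty$, we have $\tau\to0$, and $se_{\rm A}/d(s)\to V$ boundedly by (8). Thus $W(e_{\rm A})\to W(V)$. Also $M(e_{\rm A})\to c\,\mathbb EV=c\,\mathbb E\theta$, because either $c=\infty$ or $V=\theta$. Every reward is feasible for large $C$, so (5) follows.

**Step 3: Revenue under SURD.** Suppose $s<Q/F$. Since $f(v)/v$ is nondecreasing, Lemma 3 gives
$$W(e_{\rm II})\le W(V\mathbf 1_{\{\theta<\theta_4\}}).$$
For $\theta>\theta_1$, we have $se_{\rm I}=f(s^\beta V)-f(s^\beta\theta_1^\beta)$. By convexity, $e_{\rm I}/(V-\theta_1^\beta)$ is nondecreasing there, so
$$W(e_{\rm I})\le W((V-\theta_1^\beta)_+).$$
Since $\theta_4<\theta_1$, the two reaches sum to at most $W(V)+\Delta$. Thresholds above $T$ can be replaced by $T$ here. If $s\ge Q/F$, there is one pool, and its reach is at most $W(V)$.

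In both cases no type below $\theta_0$ subscribes. Lemma 2 therefore yields
$$\Pi^{\rm SURD}(\infty)/N\le F(1-G(\theta_0))+H(c\,\mathbb E\theta,W(V))+\Gamma\Delta.$$
Together with (5), this proves (6).

**Step 4: Sharpness.** This step does not use the concavity hypothesis either. Let $\eta<\Delta$. The expression in (4) is continuous, including at the boundary, because $W(e)\le\Pr(e>0)$. We can thus choose $0<y<x<T$ with
$$W(V\mathbf 1_{\{\theta<y\}})+W((V-x^\beta)_+)>W(V)+\eta.$$
For large $s$, consider the plan
$$Q=d(sx),\qquad F=\int_0^y\big[u(Q)-u(d(s\xi))\big]\,d\xi.$$
At reward $s$, it has $\theta_1=x$ and $\theta_0\le\theta_4=y$. By (8), the two SURD reaches converge to the two terms on the left above.

Under SAR with the same plan, a reward $s'$ attracts viewers only if $s'>sx/T$. By Lemma 3 and (8),
$$\bar W\le\sup_{s'>sx/T}W(d(s'\theta))\longrightarrow W(V).$$
For large $s$, Lemma 4 now gives an ad market with
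$$\Pi^{\rm SURD}(\infty)-\Pi^{\rm SAR}(\infty)>N\Gamma\eta.\tag{9}$$
So (6) fails with $\eta$ in place of $\Delta$. ∎

## Appendix C. Proof of Proposition 1

For $0\le x<y\le T$, put
$$m_j=\int_x^y(\theta-x)^jg(\theta)\,d\theta,\qquad w(x,y)=\frac{m_1^2}{m_2},\qquad \zeta(x,y)=\frac{(y-x)m_1}{m_2}\ge1,$$
and let $w(x,x)=0$. Differentiation gives
$$\partial_yw(x,y)=g(y)\,\zeta(x,y)\big(2-\zeta(x,y)\big).\tag{10}$$
Moreover, $1/\zeta(x,y)$ is the mean of the density proportional to $v\,g(x+(y-x)v)$ on $[0,1]$.

**Part (i).** Let $0\le v<v'\le1$. The interval $[yv,yv']$ is at least as long as $[x+(y-x)v,\,x+(y-x)v']$ and starts no further to the right. Since $\ln g$ is nondecreasing and concave, its increment over the first interval is at least its increment over the second. Hence $g(yv)/g(x+(y-x)v)$ is nondecreasing in $v$.

A nondecreasing likelihood ratio cannot lower the mean, so $\zeta(0,y)\le\zeta(x,y)$. Comparing with the density $2v$ in the same way gives $\zeta(0,y)\le3/2$. By (10),
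$$\partial_yw(0,y)\ge\max\{0,\partial_yw(x,y)\}.$$
Integrating, we obtain, for $y\le x$,
$$w(0,y)+w(x,T)\le w(0,x)+w(x,T)\le w(0,T).$$
This says that $\Delta=0$.

**Part (ii).** The hypothesis says that $\zeta(0,T)>3/2$, so (10) gives $\partial_yw(0,T)<\frac34g(T)$. By continuity of $g$, we have $w(x,T)\sim\frac34g(T)(T-x)$ as $x\uparrow T$. Thus $w(0,x)+w(x,T)>w(0,T)$ for $x$ close to $T$.

**Part (iii).** As $x\downarrow0$,
$$W(V\mathbf 1_{\{\theta<x\}})\sim\frac{2\beta+1}{(\beta+1)^2}\,g(0)\,x,\qquad W((V-x^\beta)_+)=W(V)+O(x^\beta).\tag{11}$$
The second estimate holds because $|(V-x^\beta)_+-V|\le x^\beta$. Since $\beta>1$, it follows that $\Delta>0$.

By Lemma 3 and convexity of $\theta^\beta$, the two terms inside the maximum in (4) are at most $w(0,y)$ and $w(x,T)$. Part (i) then gives the upper bound. ∎

## Appendix D. Proof of Theorem 2

Part (i) is (6) with $\Delta=0$. For part (ii) we distinguish three cases.

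**Case 1: $0<\alpha\le1$.** Here $\Delta>0$, by hypothesis or by Proposition 1(iii). Apply (9) with $\eta=0$.

**Case 2: $\alpha>1$.** Now $zu'(z)\to0$, so $d(t)/t\to0$. Fix $Q$. The continuous function $s\mapsto\mathbb E(d(s\theta)-Q)_+/s$ vanishes for small $s$ and tends to zero at infinity. It therefore has a positive maximum $\bar M$, attained at some $s^*$. For any fee, SAR earns at most $N(F+b\bar M)$.

Take $F$ slightly above $Q/s^*$. Then $\theta_0<T$, because
$$\frac Q{s^*u(Q)}<\frac1{s^*u'(Q)}<T.$$
At reward $s^*$, SUR has volume $M^*=\mathbb E\,d(s^*\theta)/s^*>\bar M$. Choose $b$ with $b(M^*-\bar M)>F$. As $a\downarrow0$, SUR's revenue at this reward tends to $NbM^*$. So SUR, and hence SURD, beats SAR for small $a$.

**Case 3: $\alpha=0$.** The elasticity in (7) tends to infinity, so $d(sx)/d(sx')\to0$ for $0<x<x'$. For each $x<T$, types below $x$ therefore contribute a vanishing fraction of $\mathbb E\,d(s\theta)$. Cauchy–Schwarz gives $\limsup_sW(d(s\theta))\le1-G(x)$. Letting $x\uparrow T$ shows that $W(d(s\theta))\to0$.

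Fix $Q$. By Lemma 3,
$$W(e_{\rm A})\le W((d(s\theta)-Q)_+)\le W(d(s\theta)).$$
The middle term is continuous in $s$, vanishes for small $s$, and tends to zero. It has a positive maximum at some $s^*$.

Take $F$ slightly below $Q/s^*$. At reward $s^*$, the threshold $\theta_4$ is close to $\theta_1<T$, so $W(e_{\rm II})>0$ and $\theta_0<T$. Also $W(e_{\rm I})\ge\bar W$. Lemma 4 with $\eta=0$ completes the proof. ∎

**Generalized $\alpha$-fair utility under (1).** Let $\mu>0$. Fix $Q$ and a number $s_0\in(u(Q)/u'(0),Q)$. Set $s=s_0/F$ and let $F\downarrow0$, so that (1) eventually holds.

By (2), the thresholds $1/(su'(0))<\theta_4<\theta_1$ are fixed multiples of $F$. Thus $W(e_{\rm II})/F$ has a positive limit, while $W(e_{\rm I})=W(V)+O(F^\beta)$ by (11). Since $\bar W\le W(V)$, Lemma 4 applies with $\eta=0$ for small $F$.

## Appendix E. Proof of Theorem 3

For logarithmic utility, write $q=1/s$ for the effort needed per unit of data. Then $d(s\theta)=(\theta/q-1)_+$ and $\theta_1=kq$. By (5),
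$$\Pi^{\rm SAR}(\infty)=N[F+\mathbb E\varphi(\lambda_\infty\theta)].$$

**Step 1: A feasible reward.** Put $\varepsilon=F/X$ and $q=\varepsilon e^{-X-1}$. Since $\delta\le F\bar g\theta_0$, we have $X\ge F/\theta_0=\ln k$. Hence $kq<\varepsilon\le\theta_0$.

By subscribing, type $\varepsilon$ obtains
$$\varepsilon\ln(\varepsilon/q)-\varepsilon+kq-F=kq>0.$$
With Lemma 1, this gives $kq<\tau<\varepsilon$. Each subscriber consumes $\theta/q-1$, so total demand is at most $N\mathbb E\theta/q$. This is the capacity in the theorem.

**Step 2: Its revenue.** We have $0\le\theta-e_{\rm A}\le\theta\mathbf 1_{\{\theta<\varepsilon\}}+kq$, and
$$\varphi(\lambda_\infty\theta)-\varphi(\lambda_\infty e_{\rm A})\le b\lambda_\infty(\theta-e_{\rm A}).$$
Also $q\le F/(2X^2)$, because $e^{X+1}\ge2X$. Writing $X=X_1+X_2$ for the two summands in its definition, we get
$$\frac{\Pi^{\rm SAR}(\infty)-\Pi^{\rm SAR}(C)}N\le F\bar g\varepsilon+b\lambda_\infty\Big(\frac{\bar g\varepsilon^2}2+kq\Big)\le\delta\Big(\frac{X_1}X+\frac{X_2^2}{X^2}\Big)<\delta.$$
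Combining this with (6) proves the theorem. ∎

## Appendix F. Demand and Revenue for Uniform Types

Assume the hypotheses of Theorem 4. Demands and revenues are proportional to $N$, so we normalize $N=T$. By homogeneity of $H$, we may then compute $M$ and $W$ with Lebesgue measure on $[0,T]$, and the ad revenue is $H(M,W)$. We continue to write $q=1/s$.

A profile that rises with slope one from $0$ to $L$ earns
$$h(L)=H\big(\tfrac12L^2,\tfrac34L\big),\qquad h'(L)=\varphi(\min\{L,3b/(4a)\}).$$
The function $h$ is strictly increasing and superadditive. The ratio $h'(L)/L$ is nonincreasing and tends to $b$ as $L\downarrow0$.

We use the logarithmic mean inequalities and one consequence of them. For $x>y>0$,
$$\sqrt{xy}<\frac{x-y}{\ln(x/y)}<\frac{x+y}2,\qquad x\ln\frac xy-x+y>\frac{(x-y)^2}{x+y}.\tag{12}$$
Note also that $\theta_0/k<F/Q<\theta_0$.

**The SAR scheme.** Let $D_{\rm A}(q)$ and $R_{\rm A}(q)$ be demand and revenue at the optimal ad price. By [1, Propositions 3 and 4 and the proof of the former], $D_{\rm A}$ is continuous and strictly decreasing on $(0,T/k]$, tends to infinity at $0$, and satisfies $\Pi^{\rm SAR}(D_{\rm A}(q))=R_{\rm A}(q)$.

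For $\theta_0/k\le q<T/k$, put $L=T-kq$. Then
$$D_{\rm A}=Q(T-\theta_0)+\frac{L^2}{2q},\qquad R_{\rm A}=F(T-\theta_0)+h(L),$$
$$\frac{dR_{\rm A}}{dD_{\rm A}}=\frac{h'(L)}L\cdot\frac{2kq^2}{T+kq}.\tag{13}$$
This slope is positive and increases with $q$. At $q=\theta_0$, the demand is $C_0$ and the slope is $\kappa$. Since $T>k\theta_0$, we have $\kappa\le b\theta_0$.

**The SUR and SURD schemes.** Let $D_{\rm U}(q)$ be their common demand and $R_{\rm D}(q)$ the SURD revenue. For $q\ge\theta_0$, both schemes coincide with SAR. For $q\le F/Q$, both have demand $(T-q)^2/(2q)$ and revenue $h(T-q)$.

For $F/Q<q<\theta_0$, put
$$\ell=\theta_4-q,\qquad \sigma=\frac{2F(\theta_4-\theta_0)}{\ell^2}.$$
Lemma 1 gives
$$R_{\rm D}-R_{\rm A}=h(\ell)-\frac{\sigma\ell^2}2,\qquad D_{\rm A}-D_{\rm U}=\frac{\ell^2}2\Big(\frac{\sigma Q}F-\frac1q\Big).\tag{14}$$

**Lemma 5.** *On $(F/Q,\theta_0)$, the function $\sigma$ is bounded and greater than $1$, so $D_{\rm U}<D_{\rm A}$. It tends to $1$ as $q\uparrow\theta_0$, and to $2k/Q-2/\ln k>1$ as $q\downarrow F/Q$. The demand $D_{\rm U}$ is continuous and strictly decreasing on $(0,T/k]$.*

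*Proof.* Put $v=\theta_4/q\in(1,k)$. Equation (2) becomes
$$q=F/\psi(v),\qquad \psi(v)=v\ln(k/v)+v-1.$$
The function $\psi$ is concave and increases from $\ln k$ to $Q$ on $[1,k]$. With $I=v\ln v-v+1$, we have $\psi=v\ln k-I$ and
$$\sigma=\frac{2I}{(v-1)^2}\Big(v-\frac I{\ln k}\Big)>\frac{2I}{(v-1)^2}\Big(v-\frac I{\ln v}\Big)=\frac{2v}{v-1}-\frac2{\ln v}>1.$$
The last inequality is (12). Letting $v\to1$ and $v\to k$ gives the two limits, and hence boundedness.

Continuity of $D_{\rm U}$ follows from the limits of $\theta_4$ at the two endpoints. Monotonicity needs checking only on $(F/Q,\theta_0)$. There,
$$D_{\rm U}=\int_q^{\theta_4}(s\theta-1)\,d\theta+Q(T-\theta_4)+\int_{kq}^T(s\theta-k)\,d\theta,$$
and the parametrization by $v$ gives
$$\frac{d\theta_4}{ds}=\frac{q^2(v-1)}{\ln(k/v)}.\tag{15}$$
Using (12), we obtain
$$\frac2{q^2}\frac{dD_{\rm U}}{ds}=\frac{T^2}{q^2}-k^2+v^2-1-\frac{2(v-1)(k-v)}{\ln(k/v)}\ge\frac{T^2}{q^2}-k^2-Q(v-1).$$
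Concavity of $\psi$ and $Q/\ln k>\sqrt k$ imply
$$\frac T{kq}>\frac{\psi(v)}{\ln k}\ge1+\frac{v-1}{\sqrt k+1}.$$
Therefore $T^2/q^2-k^2>2k^2(v-1)/(\sqrt k+1)>Q(v-1)$, so $dD_{\rm U}/ds>0$. ∎

The next lemma compares the schemes at equal demand when SUR has no subscribers.

**Lemma 6.** *Let $q\le F/Q$, and define $p$ by $D_{\rm A}(p)=D_{\rm U}(q)=C$. Let $S=T-\tau$ and $M_{\rm A}$ be SAR's subscriber mass and volume at $p$. Let $M_{\rm U}$ be SUR's volume at $q$. Then*
$$q<kp,\qquad M_{\rm U}-M_{\rm A}\le FS.$$

*Proof.* **Step 1: The marginal subscriber.** Suppose $kp<\theta_0$. Put $t=\tau-kp>0$ and $Y=\theta_0-\tau>0$. The indifference equation is
$$\tau\ln(\tau/p)-\tau+kp=F.\tag{16}$$
It can be written as $F-Qp=\tau\ln(\tau/p)-\tau+p$, or as $Y\ln k=\tau\ln(\tau/(kp))-\tau+kp$. By (12) and $\ln k\le Q$,
$$F-Qp\ge\frac{(\tau-p)^2}{\tau+p},\qquad t^2\le2\tau QY.\tag{17}$$
Since $T>k\theta_0$, we have $S>Q\theta_0+Y\ge kY$. It follows that
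$$\tau-p=Qp+t\le Q\theta_0+\sqrt{2Q\theta_0Y}\le\tfrac32Q\theta_0+Y<\tfrac32S.\tag{18}$$

**Step 2: The inequality $q<kp$.** The function $(T-x)^2/(2x)$ decreases on $(0,T)$, so it suffices to show that $2kpC>(T-kp)^2$. If $kp\ge\theta_0$, this is immediate from the formula for $D_{\rm A}$. Otherwise $C=QS+[(S+t)^2-t^2]/(2p)$, and
$$2kpC-(T-kp)^2=2kpQS+Q(S+t)^2-kt^2>2QS\tau-kt^2>0,$$
by (17) and $S>kY$.

**Step 3: The volumes.** We have $M_{\rm U}=qC$ and $M_{\rm A}=p(C-QS)$. If $p\ge q$, their difference is at most $qQS\le FS$.

Suppose $p<q$. We must show that $(q-p)C\le(F-Qp)S$. Put
$$\gamma=D_{\rm U}(p)-C=\frac{(q-p)(T^2-pq)}{2pq}>0.$$
Then
$$(q-p)C=p\gamma\,\frac{(T-q)^2}{T^2-pq}\le p\gamma\,\frac{T-q}{T+q}.\tag{19}$$

If $kp\ge\theta_0$, then $\gamma=Q[\theta_0-(k+1)p/2]$. Since $\gamma>0$, and $2\theta_0/(k+1)<F/Q$ by (12),
$$p\gamma=\frac{(k+1)p}2\,Q\Big(\frac{2\theta_0}{k+1}-p\Big)\le\theta_0(F-Qp).$$
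Also $T+q>k\theta_0+\theta_0/k\ge2\theta_0$, which gives $\theta_0(T-q)/(T+q)\le T-\theta_0=S$. The claim follows from (19).

If $kp<\theta_0$, then $p\gamma=(\tau-p)^2/2$ and $2pC=S(S+2(\tau-p))$. By (18),
$$(T-q)^2=2qC\le4(q/p)S^2,$$
so $T-q\le2Sq/p$. By Step 2, $T+q>k\tau+q>(q/p)(\tau+p)$. The right side of (19) is therefore at most $S(\tau-p)^2/(\tau+p)$, and (17) completes the proof. ∎

## Appendix G. Proof of Theorem 4

We keep the notation of Appendix F. If $C\le C_0$, monotonicity of the demands forces $q\ge\theta_0$, where the three schemes coincide.

### Part (i)

**Step 1: Necessity.** For $F/Q<q<\theta_0$, equation (14) gives
$$R_{\rm D}(q)-\Pi^{\rm SAR}(D_{\rm U}(q))=\frac{\ell^2}2\Big[\frac{2h(\ell)}{\ell^2}-\sigma+\kappa_q\Big(\frac{\sigma Q}F-\frac1q\Big)\Big],\tag{20}$$
where $\kappa_q$ is the average slope of $\Pi^{\rm SAR}$ on $[D_{\rm U}(q),D_{\rm A}(q)]$. By Lemma 5 and (13), we have $0<\kappa_q\le\kappa$, and $\kappa_q\to\kappa$ as $q\uparrow\theta_0$. The bracket in (20) thus tends to $\chi-1$. If $\chi>1$, SURD beats SAR at all capacities slightly above $C_0$.

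**Step 2: Sufficiency.** Let $\chi\le1$ and $C>C_0$. Then $b<1$, and $\kappa Q/F=\chi-b+\kappa/\theta_0\le1$. We bound SURD's revenue in each range of $q$.

For $q\ge\theta_0$, it is at most $\Pi^{\rm SAR}(C_0)<\Pi^{\rm SAR}(C)$.

For feasible $q\in(F/Q,\theta_0)$, the bracket in (20) is at most
$$b-\sigma\Big(1-\frac{\kappa Q}F\Big)-\frac\kappa q\le\chi-1-\kappa\Big(\frac1q-\frac1{\theta_0}\Big)<0.$$
The deficit in (20) is therefore bounded away from zero, except as $q\uparrow\theta_0$. In that limit, $R_{\rm D}(q)\to\Pi^{\rm SAR}(C_0)$. So the supremum over this range is strictly below $\Pi^{\rm SAR}(C)$.

If some $q\le F/Q$ is feasible, the best one has $D_{\rm U}(q)=C$. Lemma 6 gives $e_{\rm A}\le(\theta-q)_+$ pointwise. Using SUR's optimal $\lambda$ for both profiles in Lemma 2, we see that the ad revenues differ by at most
$$b(M_{\rm U}-M_{\rm A})\le bFS<FS.$$
SAR collects $FS$ in fees, while SURD collects none. So SAR is strictly better in this range too.

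### Part (ii)

With $a/b$ fixed, all ad revenues are proportional to $b$. User decisions and demands do not depend on $b$. Put $C_1=D_{\rm U}(F/Q)$.

**Step 1: Capacities in $(C_0,C_1)$.** Choose $q$ with $D_{\rm U}(q)=C$, and put $L=T-kq>L_0$. The single SUR pool has
$$M=\frac{L^2+\ell^2}2,\qquad W=\frac34\cdot\frac{(L^2+\ell^2)^2}{L^3+\ell^3}\ge\frac34\cdot\frac{L^2+\ell^2}{\max\{L,\ell\}}.$$
Since $L,\ell<T$, these are at least $1+\ell^2/T^2$ times $L^2/2$ and $3L/4$, respectively. The ad revenue is thus at least $(1+\ell^2/T^2)h(L)$.

By Lemma 5, $\Pi^{\rm SAR}(C)\le R_{\rm A}(q)$. Hence
$$\Pi^{\rm SUR}(C)-\Pi^{\rm SAR}(C)\ge\ell^2\Big(\frac{h(L_0)}{T^2}-\frac\sigma2\Big).$$
As $\sigma$ is bounded, this is positive on the whole interval for large $b$.

**Step 2: The ad revenue gap for $C\ge C_1$.** Define $p,q,S$ as in Lemma 6. Let $b\Lambda(C)$ be $h(T-q)$ minus SAR's ad revenue at $p$. Then
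$$h(T-q)-\Pi^{\rm SAR}(C)=b\Lambda(C)-FS(C).\tag{21}$$
The function $\Lambda$ is continuous and independent of $b$. It is positive, because Lemmas 2, 3, and 6 bound SAR's ad revenue by $h(T-kp)<h(T-q)$.

Let $C\to\infty$. Then $\tau\to0$ and $p\sim q\sim T^2/(2C)$. Equation (16) gives $\tau\sim F/\ln C$, so $p=o(\tau^3)$. With $t=\tau-kp$ and $L=T-kp$, SAR's ad revenue is
$$\max_{0\le\lambda\le1}\int_t^L\varphi(\lambda x)\,dx.$$
Its unique maximizer $\lambda_p$ tends to $\lambda_\infty$, as does the maximizer defining $h(L)$. The difference between $h(L)$ and this revenue lies between the values of $\int_0^t\varphi(\lambda x)\,dx$ at those two maximizers. Since $h(T-q)-h(L)=O(bp)$, we obtain
$$\Lambda(C)\sim\frac{\lambda_\infty\tau^2}2\sim\frac{\lambda_\infty F^2}{2(\ln C)^2}.\tag{22}$$

**Step 3: Eventual monotonicity.** Differentiating (16) gives
$$\tau':=\frac{d\tau}{dp}=\frac{\tau/p-k}{\ln(\tau/p)}\sim\frac{\tau^2}{Fp}.$$
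Consequently,
$$-D_{\rm A}'(p)=\frac{T^2-\tau^2}{2p^2}+\Big(\frac\tau p-1\Big)\tau'\sim\frac{T^2}{2p^2}\sim-D_{\rm U}'(q),$$
so $dq/dp\to1$. By the envelope theorem,
$$b\,\frac{d\Lambda}{dp}=-h'(T-q)\frac{dq}{dp}+k\varphi(\lambda_pL)+\varphi(\lambda_pt)(\tau'-k).$$
The first two terms are $O(b)$. The last is asymptotic to $b\lambda_\infty\tau^3/(Fp)$, which tends to infinity. Since $p$ decreases with $C$, the function $\Lambda$ is strictly decreasing on some interval $[C_2,\infty)$, with $C_2\ge C_1$ independent of $b$.

**Step 4: The crossing.** For large $b$, the expression (21) is positive on the compact interval $[C_1,C_2]$. On $[C_2,\infty)$ it decreases strictly to $-FT$, because $S$ is nondecreasing. It therefore has a unique zero $C^*$. Together with Step 1, this shows that SUR beats SAR on $(C_0,C^*)$.

Since $\Lambda$ is positive and continuous, $C^*\to\infty$ as $b\to\infty$. Thus $b\Lambda(C^*)\to FT$, and (22) gives the stated asymptotics.

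Finally, let $C>C^*$. Any feasible SURD choice $q'\le F/Q$ earns at most $h(T-q)<\Pi^{\rm SAR}(C)$. Any choice $q'>F/Q$ earns at most $FT+h(T-F/Q)$, by superadditivity of $h$. For large $b$, we have $q\le F/(2Q)$ for all $C>C^*$, and
$$FT+h(T-F/Q)<h\big(T-F/(2Q)\big)\le h(T-q).$$
Hence $\Pi^{\rm SURD}(C)<\Pi^{\rm SAR}(C)$.

### Part (iii)

The interval for $b$ is nonempty by Lemma 5. We first consider the limit $a=0$, in which every pool earns $bM$ and SUR and SURD coincide. Efforts are at most $\theta$, so passing to $a>0$ changes every revenue by at most $aT^3/3$, uniformly over rewards. The formulas of Appendix F and (20) remain valid at $a=0$, with $h(L)=bL^2/2$.

**Step 1: SAR wins at $C^{(2)}$.** By Lemma 5, there is $q_2\in(F/Q,\theta_0)$ with $\sigma(q_2)>b$. The functions $\theta_4,\ell,\sigma$ do not depend on $T$. Put $C^{(2)}=D_{\rm U}(q_2)$.

By (15), $\theta_4$ has a bounded derivative on $[q_2,\theta_0]$. On that interval,
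$$R_{\rm D}'(q)=-bk(T-kq)+O(1)<0$$
for large $T$. Thus $\Pi^{\rm SURD}(C^{(2)})=R_{\rm D}(q_2)$. Since $\kappa=O(1/T)$, the bracket in (20) at $q_2$ tends to $b-\sigma(q_2)<0$. So SAR wins at $C^{(2)}$ for large $T$.

**Step 2: SUR wins at $C^{(3)}$.** Put $q=F/Q$ and $C^{(3)}=D_{\rm U}(q)>C^{(2)}$. Lemma 5 gives $C^{(3)}\le D_{\rm A}(q)$. Therefore
$$\Pi^{\rm SUR}(C^{(3)})-\Pi^{\rm SAR}(C^{(3)})\ge\frac b2\big[(T-q)^2-(T-kq)^2\big]-F(T-\theta_0).$$
The right side is $(b-1)FT+O(1)$, which is positive for large $T$.

**Step 3: The other two capacities.** Fix such a $T$. Since $\chi>b>1$, equation (20) gives a capacity $C^{(1)}\in(C_0,C^{(2)})$ at which SUR wins. The three strict inequalities persist for all sufficiently small $a>0$. For each such $a$, Theorem 3 with $\Delta=0$ gives a capacity $C^{(4)}>C^{(3)}$ at which SAR beats SURD. ∎
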